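# Identifying Dependent Components Can Take Exponentially Many Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear mixtures of $n$ dependent components that are rescaled from one domain to another. Xu et al. (2026a) identify such a model from its covariances when a matrix of quartic monomials in the scalings has rank $\binom{n+3}{4}$, and they observe that far fewer domains work in simulations. We show that this improvement is impossible in the worst case. For almost every latent covariance, we construct $2^{n-1}$ domains such that no minor of the matrix of scalings vanishes and yet no component is identifiable. Exponential growth is the correct order: the model is identifiable whenever the ratio of every two scalings takes more than $4^{n-1}$ values. We also prove that the rank threshold $\binom{n+3}{4}$ is exact. A rank deficiency of $c$ loses at most $2c$ components, and this loss occurs for every $c\le n/2$.

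## 1. Introduction

Data from several subjects, sensors or laboratories can reveal latent components that a single dataset cannot. When the components are known to be uncorrelated, the required variability is well understood. It suffices that no two components have proportional variances across domains (Harshman, 1972b; Pham & Cardoso, 2001). Two domains can meet this condition for any number of components.

Xu et al. (2026a) allow the components to have an arbitrary common covariance, as is natural for correlated brain networks. Their identifiability theorem needs $m=\binom{n+3}{4}$ domains whose vectors of quartic monomials are linearly independent. Their simulations succeed with $n$ domains, and earlier simulations of the same covariance model suggest that four are typically enough (Kiers et al., 1999). One may therefore hope to replace the quartic condition by an ordinary diversity condition on a few domains, such as distinct ratios or general position.

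We show that such conditions do give identifiability, but only with exponentially many domains. Our contributions are as follows.

- We construct $2^{n-1}$ domains in *general position* for which no component is identifiable, even if the latent covariance and all scalings are known. A second construction gives $2^n$ domains whose covariances span all symmetric matrices.
- We prove that $4^{n-1}+1$ domains with distinct ratios always suffice. The worst-case number of domains is therefore $2^{\Theta(n)}$. For continuously varying domains, we obtain a necessary and sufficient condition for identifiability.
- We determine how many components can be lost when the rank condition of Xu et al. fails by a given amount. In particular, $m$ cannot be replaced by $m-1$ for any $n\ge2$.

## 2. Problem Setting

Let $\mathbf Z$ have $n\ge2$ components and a positive definite covariance matrix $G$. In domain $\tau\in[T]$ we observe

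$$\mathbf X^\tau=AD^\tau\mathbf Z,\qquad \Sigma^\tau:=\operatorname{Cov}(\mathbf X^\tau)=AD^\tau GD^\tau A^\top. \tag{1}$$

Here $A$ has full column rank, and $D^\tau=\operatorname{diag}(d^\tau)$ for a vector $d^\tau\in\mathbb R^n$ with no zero entry. We call $(A,G,\{D^\tau\})$ a *model*. Two models are *equivalent* if they give the same $\Sigma^\tau$ for all $\tau$. With centered Gaussian components, equivalent models give the same distribution in every domain, so no estimator can distinguish them.

If $(\hat A,\hat G,\{\hat D^\tau\})$ is an equivalent model, then $A$ and $\hat A$ have the same column space. Hence $A=\hat AW$ for an invertible *transition matrix* $W$, and equivalence becomes

$$WD^\tau GD^\tau W^\top=\hat D^\tau\hat G\hat D^\tau\qquad\text{for all }\tau. \tag{2}$$

Unmixing with the second model returns $\hat{\mathbf Z}^\tau=(\hat D^\tau)^{-1}WD^\tau\mathbf Z$.

**Identifiability definition.** We need a notion that applies to individual components.

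**Definition 2.1.** Components $a\ne b$ are *confusable* if some equivalent model has $W_{pa}W_{pb}\neq0$ for some $p$. The *clusters* are the classes of the equivalence relation generated by confusability. A component is *identifiable* if it is alone in its cluster. The model is identifiable if all its components are.

Suppose $a$ is identifiable. Since $W$ is invertible, exactly one row $p$ has $W_{pa}\ne0$, and that row has no other nonzero entry. Column $a$ of $A$ is then a multiple of column $p$ of $\hat A$. Entry $(p,p)$ of (2) gives $\hat Z_p^\tau=\pm(\hat G_{pp}/G_{aa})^{1/2}Z_a$. Identifiability of the model is thus the notion of Xu et al. (2026a): recovery up to permutation, scaling and domain-specific sign.

**Variability of domains.** We compare two conditions on the scalings.

**Definition 2.2.** The domains are in *general position* if every square submatrix of the $T\times n$ matrix $(d_a^\tau)$ is invertible. The *variability matrix* $\Phi$ is the $T\times m$ matrix whose row $\tau$ lists all monomials of degree four in $d^\tau$.

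The sufficient variability assumption of Xu et al. is $\operatorname{rank}\Phi=m$. General position implies, through the $2\times2$ minors, that each ratio $d_a^\tau/d_b^\tau$ with $a\ne b$ takes $T$ different values.

## 3. Worst-Case Identifiability of Latent Variables

Our main result is that general position can fail for exponentially many domains.

**Theorem 3.1.** *Let $T=2^{n-1}$. For almost every positive definite $G$, there are $T$ domains in general position and an invertible matrix $W$ with no zero entry such that*

$$WD^\tau GD^\tau W^\top=D^\tau GD^\tau\qquad\text{for all }\tau\in[T].$$

*Hence, for every $A$, no component of $(A,G,\{D^\tau\})$ is identifiable. For $G$ in a set of positive measure, all scalings can be taken positive.*

The proof is in App. B.2. The two equivalent models differ only in their mixing matrices, so knowing $G$ and every $D^\tau$ does not help. For $n\ge11$, the example has more domains than the assumption of Xu et al. asks for. At $n=20$, the largest size in their simulations, it has $524{,}288$ domains, whereas $m=8{,}855$. There is no conflict with their theorem, because our scalings lie on common quadrics and so $\Phi$ is rank deficient.

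Xu et al. (2026a, App. F.4) suggest detecting insufficient variability through linear dependence of the observed covariances. The next theorem, proven in App. B.3, shows that even the largest possible linear span does not certify identifiability.

**Theorem 3.2.** *There is a model with $2^n$ domains and positive scalings such that:*

1. *each ratio $d^\tau_a/d^\tau_b$ with $a\neq b$ takes $2^n$ different values;*
2. *the matrices $D^\tau GD^\tau$ span all symmetric $n\times n$ matrices;*
3. *some equivalent model has a transition matrix with no zero entry.*

It is not evident that any finite number of distinct ratios is sufficient, since $\Phi$ can have low rank however many there are. The following result, proven in App. B.4, gives such a number.

**Theorem 3.3.** *If $a$ and $b$ lie in the same cluster, then $d_a^\tau/d_b^\tau$ takes at most $4^{n-1}$ values. This also holds for an infinite set of domains. In particular, a model is identifiable if every ratio with $a\ne b$ takes more than $4^{n-1}$ values.*

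Let $T^\star(n)$ be the least $T$ such that every model with $T$ domains in general position is identifiable. Theorems 3.1 and 3.3 give

$$2^{n-1}+1\;\le\;T^\star(n)\;\le\;4^{n-1}+1.$$

The same bounds hold if all models are restricted to positive scalings.

When domains are indexed by time or by a continuous covariate, Theorem 3.3 yields an exact criterion.

**Corollary 3.4.** *Suppose $\tau$ ranges over a connected space and $d^\tau$ is continuous in $\tau$. Then component $a$ is identifiable if and only if $d_a^\tau/d_b^\tau$ is nonconstant for every $b\neq a$.*

Finally, we return to the rank condition itself. The proof is in App. B.5.

**Theorem 3.5.** *If $\operatorname{rank}\Phi=m-c$, then there are at least $n-c$ clusters, and at least $n-2c$ components are identifiable. Conversely, for every integer $1\le c\le n/2$, there is a model with positive scalings and $T=\operatorname{rank}\Phi=m-c$ in which exactly $n-2c$ components are identifiable.*

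The case $c=0$ is the theorem of Xu et al. The case $c=1$ shows that their number of domains cannot be lowered even by one: $m-1$ linearly independent rows of $\Phi$ do not suffice.

## 4. Constructing Equivalent Models

The construction behind Theorem 3.1 has two steps.

**Step 1: Fix the row sums.** Given $G$ and a vector $\beta$ with no zero entry, consider the system

$$x_a(Gx)_a=\beta_a,\qquad a\in[n]. \tag{3}$$

It says that $S=\operatorname{diag}(x)G\operatorname{diag}(x)$ satisfies $S\mathbf 1=\beta$. We use its real solutions as scalings, taking one from each pair $\pm x$. For positive $\beta$ there are $2^{n-1}$ such pairs.

**Step 2: Reflect.** Let $\lambda=\mathbf 1^\top\beta=x^\top Gx>0$ and

$$W=I-\tfrac{2}{\lambda}\,\beta\mathbf 1^\top. \tag{4}$$

Then $W^2=I$, and

$$WSW^\top=S-\tfrac4\lambda\beta\beta^\top+\tfrac4{\lambda^2}(\mathbf 1^\top S\mathbf 1)\beta\beta^\top=S.$$

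The matrix $W$ is the same for all solutions of (3). It has no zero entry provided that $\beta_a\notin\{0,\lambda/2\}$ for all $a$.

**Example 4.1 ($n=3$).** Let $G$ have unit diagonal and all other entries $1/2$. Take the scalings $(1,1,1)$, $(2,2,-3)$, $(2,-3,2)$ and $(-3,2,2)$. The row sums of $D^\tau GD^\tau$ all equal $2$ in the first domain and $3$ in the others. Thus $W=I-\frac23\mathbf 1\mathbf 1^\top$ preserves all four matrices.

This symmetric example is not in general position. The main work in App. B.2 is to show that, for generic $(G,\beta)$, all solutions of (3) are simultaneously in general position.

**Connection with joint diagonalization.** If all models are required to have diagonal latent covariance, two positive domains in general position suffice. Removing that requirement raises the worst-case number from two to $2^{\Theta(n)}$. By Corollary 3.4, the difference disappears for continuously varying domains, where both settings need exactly that no two scaling profiles are proportional.

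## 5. Related Work

Table 1 compares our results with the closest earlier ones.

*Table 1. Conditions on the domains and their consequences.*

| Result | Latent covariance | Condition | Conclusion |
|---|---|---|---|
| Joint diagonalization | Known to be diagonal | Each absolute ratio takes two values | Identifiable |
| Ten Berge & Kiers (1996) | General, $n=2$ | Four domains | Usually identifiable |
| Harshman & Lundy (1996); Xu et al. (2026a) | General | Quartic monomials of rank $m$ | Identifiable |
| Theorem 3.1 | Almost any | $2^{n-1}$ domains in general position | All components can be lost |
| Theorem 3.3 | Any | Each ratio takes more than $4^{n-1}$ values | Identifiable |
| Theorem 3.5 | Any | Quartic monomials of rank $m-c$ | At most $2c$ lost; sharp |

**Tensor decompositions.** The covariance structure (1) is the cross-product form of PARAFAC2 (Harshman, 1972a). Harshman & Lundy (1996) proved its uniqueness under a fourth-order rank condition with the same count $m$. For $n=2$, ten Berge & Kiers (1996) showed that four matrices usually suffice, and that three suffice with nonnegative weights. We claim no novelty for $n=2$. Our lower bounds concern specially chosen scalings, so they are compatible with the simulations of Kiers et al. (1999). For ordinary PARAFAC, uniqueness follows from linear independence conditions on the factors (Kruskal, 1977). Theorem 3.1 shows that general position gives no such guarantee for PARAFAC2 with polynomially many slices.

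**Blind source separation.** Pairwise non-proportionality is the classical condition for uncorrelated nonstationary sources (Pham & Cardoso, 2001). It also appears in multi-context PCA (Wang et al., 2026). Mesters & Zwiernik (2024) allow dependence by restricting higher-order moments instead. The quartic rank condition has recently been used for causal discovery with latent confounding (Xu et al., 2026b).

**Tools.** System (3) is a symmetric matrix scaling problem. Its positive solution is due to Marshall & Olkin (1968), and O'Leary (2003) showed that there is one solution for each sign pattern. Theorem 3.2 combines a Bezoutian with the root-flipping ambiguity of spectral factorization, both of which are classical. Our upper bounds start from the squared-correlation identity used by Xu et al. (2026a) and apply it to minors of every order.

## 6. Conclusion and Limitation

For dependent components, the worst-case number of domains in general position is $2^{\Theta(n)}$, and the rank threshold $\binom{n+3}{4}$ is exact. General position alone therefore cannot explain why few domains work in simulations.

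We do not determine the base of the exponential, which lies between $2$ and $4$. Our results concern exact identifiability, and we give no lower bound on the size of the nonzero minors or of the entries of $W$. The competing models in Theorems 3.2 and 3.5 use some negative scalings, as the setting of Xu et al. permits. Theorem 3.1 does not need them. For non-Gaussian components, higher moments may separate equivalent models.

## References

Harshman, R. A. (1972a). PARAFAC2: Mathematical and technical notes. *UCLA Working Papers in Phonetics* 22, 30–44.

Harshman, R. A. (1972b). Determination and proof of minimum uniqueness conditions for PARAFAC1. *UCLA Working Papers in Phonetics* 22, 111–117.

Harshman, R. A. & Lundy, M. E. (1996). Uniqueness proof for a family of models sharing features of Tucker's three-mode factor analysis and PARAFAC/CANDECOMP. *Psychometrika* 61, 133–154.

Heintz, J. & Schnorr, C.-P. (1980). Testing polynomials which are easy to compute. *STOC*.

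Kiers, H. A. L., ten Berge, J. M. F. & Bro, R. (1999). PARAFAC2, Part I: A direct fitting algorithm for the PARAFAC2 model. *J. Chemometrics* 13.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18.

Marshall, A. W. & Olkin, I. (1968). Scaling of matrices to achieve specified row and column sums. *Numer. Math.* 12.

Mesters, G. & Zwiernik, P. (2024). Non-independent components analysis. *Ann. Statist.* 52, 2506–2528.

Mumford, D. (1976). *Algebraic Geometry I: Complex Projective Varieties*. Springer.

O'Leary, D. P. (2003). Scaling symmetric positive definite matrices to prescribed row sums. *Linear Algebra Appl.* 370.

Pham, D.-T. & Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49.

ten Berge, J. M. F. & Kiers, H. A. L. (1996). Some uniqueness results for PARAFAC2. *Psychometrika* 61, 123–132.

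Wang, K., Bhate, S., Pereira, J. M., Kileel, J., Figlerowicz, M. & Seigal, A. (2026). Multi-context principal component analysis. arXiv:2601.15239.

Xu, D., Parkkonen, L., Magliacane, S. & Hyvärinen, A. (2026a). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.

Xu, D., Hyvärinen, A. & Magliacane, S. (2026b). Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.

## A. Summary of Notation

| Symbol | Description |
|---|---|
| $n$, $T$ | Numbers of components and domains |
| $d^\tau$, $D^\tau$ | Scalings in domain $\tau$, as a vector and as a diagonal matrix |
| $G$ | Latent covariance |
| $W$ | Transition matrix between equivalent models |
| $\Phi$, $m$ | Variability matrix and its number of columns |
| $G_{JK}$ | Submatrix with row set $J$ and column set $K$ |
| $\mathbf 1$, $\circ$ | All-ones vector and entrywise product |

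## B. Proofs

### B.1 Standard facts

A subset of $\mathbb C^k$ is *constructible* if it is a finite Boolean combination of zero sets of polynomials. Facts F1–F3 can be found in Mumford (1976). Fact F4 is a form of Bézout's inequality (Heintz & Schnorr, 1980).

- **F1.** Coordinate projections of constructible sets are constructible. A constructible subset of $\mathbb C^k$ either lies in the zero set of a nonzero polynomial or contains the complement of such a set. For $k=1$, it is finite or cofinite.
- **F2.** Every irreducible component of the common zero set of $c$ polynomials in $\mathbb C^n$ has dimension at least $n-c$.
- **F3.** A polynomial that vanishes on a nonempty Euclidean-open subset of an irreducible complex algebraic set vanishes on the whole set.
- **F4.** The common zero set in $\mathbb C^k$ of any family of polynomials of degree at most $e$, where $e\ge1$, has at most $e^k$ irreducible components.

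### B.2 Proof of Theorem 3.1

Let $\Omega$ be the convex open set of pairs $(G,\beta)$ with $G$ positive definite and $\beta$ entrywise positive. The real part of the first lemma is known (O'Leary, 2003).

**Lemma B.1.** *For $(G,\beta)\in\Omega$, system (3) has exactly one solution $x^s$ with each sign pattern $s\in\{\pm1\}^n$, and no other complex solution. Each $x^s$ is real analytic on $\Omega$.*

*Proof.* The solutions in an open orthant are the critical points of

$$\tfrac12x^\top Gx-\sum_a\beta_a\log|x_a|.$$

This function has a positive definite Hessian and tends to infinity at the boundary of the orthant and at infinity. It therefore has exactly one critical point there, which is analytic in $(G,\beta)$ by the implicit function theorem.

If a complex solution has imaginary part $v$, then $(Gx)_a=\beta_a/x_a$ gives $(Gv)_a=-\beta_av_a/|x_a|^2$. Hence $v^\top Gv\le0$, so $v=0$. ∎

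The next lemma is the central step. For each minor, we degenerate (3) to a triangular system chosen to make that minor nonzero.

**Lemma B.2.** *Let $s^1,\dots,s^k$ be sign patterns, no two equal or opposite, and let $C\subseteq[n]$ have size $k$. Then $\det(x_a^{s^i})_{i\in[k],\,a\in C}$ is not identically zero on $\Omega$.*

*Proof.* Write $s_a=(s_a^1,\dots,s_a^k)\in\mathbb R^k$. Products and square roots in $\mathbb R^k$ are taken entrywise. For $\ell\in\mathbb R^k$, define

$$\psi_a(\ell)=\tfrac12\big(-\ell+s_a\sqrt{\ell^2+4}\big).$$

The vector $y=\psi_a(\ell)$ has signs $s_a$ and satisfies $y(y+\ell)=\mathbf 1$.

*A triangular system.* We process the indices $a\in[n]$ one at a time. For each, we set $y_a=\psi_a(\ell_a)$, where $\ell_a$ is a linear combination of the vectors $y_b$ already defined. The aim is to make $(y_a)_{a\in C}$ linearly independent.

Start with an index $a_0$, chosen outside $C$ if $C\ne[n]$. Since $x^{-s}=-x^s$, we may assume $s_{a_0}=\mathbf 1$. Take $\ell_{a_0}=0$, so that $y_{a_0}=\mathbf 1$. Next process all remaining indices outside $C$, again with $\ell_a=0$.

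Suppose some index of $C$ is still unprocessed. Let $U$ be the span of all vectors defined so far, and let $U'\subseteq U$ be the span of those with index in $C$. Then $\mathbf 1\in U$ and $\dim U'<k$. We claim that $\psi_a(\ell)\notin U'$ for some unprocessed $a$ and some $\ell\in U$.

Assume otherwise. For every unprocessed $a$ and every $\ell\in U$, the space $U'$ contains

$$\psi_a(-\ell)-\psi_a(\ell)=\ell\qquad\text{and}\qquad\psi_a(-\ell)+\psi_a(\ell)=s_a\sqrt{\ell^2+4}.$$

The first identity gives $U=U'$. Replace $\ell$ by $t\ell$ in the second and expand at $t=0$. This gives $s_a\in U$ and $s_a\ell^2\in U$. By polarization, $s_a\ell\ell'\in U$ for all $\ell,\ell'\in U$. Taking $\ell'=\mathbf 1$ shows that $s_aU\subseteq U$, and therefore $\ell\ell'=s_a(s_a\ell\ell')\in U$. So $U$ is a subalgebra of $\mathbb R^k$ containing $\mathbf 1$.

This algebra separates the $k$ coordinates. Indeed, for $i\ne j$ there is an index $b$ with $s_b^i\ne s_b^j$. If $b$ is processed, then $y_b\in U$ separates $i$ from $j$. Otherwise $s_b\in U$ does. Hence $U=\mathbb R^k$, contradicting $\dim U'<k$.

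By the claim, we can always choose the next index and its $\ell_a$ so that $y_a\notin U'$. At the end, $(y_a)_{a\in C}$ is linearly independent.

Relabel the indices in the order of processing, and write $\ell_a=\sum_{b<a}H_{ab}y_b$. Complete $H$ to a lower triangular matrix with unit diagonal. For each $i\in[k]$, the vector $y^i\in\mathbb R^n$ formed by the $i$-th entries of $y_1,\dots,y_n$ solves $y\circ Hy=\mathbf 1$. The Jacobian at this solution is triangular, with diagonal entries

$$2y_a^i+\ell_a^i=s_a^i\sqrt{(\ell_a^i)^2+4}\ne0.$$

*Returning to $\Omega$.* For $t>0$, let $R_t=\operatorname{diag}(t,t^2,\dots,t^n)$. Let $G_t$ be symmetric with unit diagonal and $(G_t)_{ab}=t^{a-b}H_{ab}$ for $a>b$. As $t\to0$, we have $G_t\to I$ and $H_t:=R_t^{-1}G_tR_t\to H$.

By the implicit function theorem, $y\circ H_ty=\mathbf 1$ has real solutions $y^i(t)\to y^i$. For small $t$, the matrix $G_t$ is positive definite, and $R_ty^i(t)$ solves (3) for $G_t$ and $\beta_a=t^{2a}$, with sign pattern $s^i$. The minor in the statement then equals

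$$\Big(\prod_{a\in C}t^a\Big)\det\big(y_a^i(t)\big)_{i\in[k],\,a\in C},$$

which is nonzero for small $t$. ∎

Positive scalings will require some negative entries in $\beta$, so we extend the conclusion beyond $\Omega$.

**Lemma B.3.** *For almost every real pair $(G,\beta)$ with $G$ symmetric, every finite family of real solutions of (3), no two equal or opposite, is in general position.*

*Proof.* Call a complex pair $(G,\beta)$, with $G$ symmetric, *bad* if for some $k\le n$ system (3) has $k$ complex solutions, no two equal or opposite, with a vanishing $k\times k$ minor. The bad pairs form a constructible set by F1.

Lemma B.2 concerns finitely many nonzero analytic functions on the connected set $\Omega$. They are simultaneously nonzero on a nonempty open set $\Omega'\subseteq\Omega$. By Lemma B.1, no pair in $\Omega'$ is bad.

A nonzero polynomial cannot vanish on the real open set $\Omega'$. So the bad set does not contain the complement of the zero set of a nonzero polynomial. By F1 it lies in such a zero set, whose real points have measure zero. ∎

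*Proof of Theorem 3.1.* By Lemma B.3 and Fubini's theorem, for almost every positive definite $G$ there is a positive $\beta$ for which the conclusion of Lemma B.3 holds and $\beta_a\neq\mathbf 1^\top\beta/2$ for all $a$. Take as scalings the $2^{n-1}$ solutions $x^s$ with $s_1=1$. They are in general position, and the matrix (4) has the required properties by Section 4.

For positive scalings, let $\gamma>0$. Let $G$ have unit diagonal, $G_{1a}=G_{a1}=-3\gamma$ for $a\ge2$, and zeros elsewhere. Put $\beta=(1,-2\gamma^2,\dots,-2\gamma^2)$. Substituting $x=(y_1,\gamma y_2,\dots,\gamma y_n)$ turns (3) into

$$y_1\Big(y_1-3\gamma^2\sum_{a\ge2}y_a\Big)=1,\qquad y_a(y_a-3y_1)=-2\quad(a\ge2).$$

At $\gamma=0$, every point of $\{1\}\times\{1,2\}^{n-1}$ solves this system. The Jacobian there is triangular with diagonal $(2,\pm1,\dots,\pm1)$.

Hence, for a fixed small $\gamma>0$, the matrix $G$ is positive definite and (3) has $2^{n-1}$ distinct positive solutions with invertible Jacobians. By the implicit function theorem, this persists on an open neighborhood of $(G,\beta)$. Almost every pair in that neighborhood satisfies the conclusion of Lemma B.3 and has $\beta_a\notin\{0,\mathbf 1^\top\beta/2\}$ for all $a$. Section 4 and Fubini's theorem complete the proof. ∎

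### B.3 Proof of Theorem 3.2

For $\epsilon\in\{\pm1\}^n$, define

$$h_\epsilon(x)=\prod_{j=1}^n(x-\epsilon_jj),\qquad P(x)=\prod_{j=1}^n(j^2-x^2).$$

Then $h_\epsilon(x)h_\epsilon(-x)=P(x)$ for every $\epsilon$. The two models will evaluate these $2^n$ polynomials at two different sets of nodes.

**Lemma B.4.** *There are $2n$ distinct positive numbers $\mu_1,\dots,\mu_n,\nu_1,\dots,\nu_n$, with $\mu_a>n$ and $\nu_a\notin[n]$, such that $f=\prod_a(x-\mu_a)$ and $g=\prod_a(x-\nu_a)$ satisfy*

$$f(x)g(-x)+f(-x)g(x)=2P(x). \tag{5}$$

*Moreover, for each $a\ne b$, the $2^n$ numbers $h_\epsilon(\mu_a)/h_\epsilon(\mu_b)$ are distinct.*

*Proof.* For a monic $g$ of degree $n$ with distinct positive roots $\nu_a$, let $g^*$ be the monic polynomial of degree $n$ with $g^*(\nu_a)=2P(\nu_a)/g(-\nu_a)$. It depends continuously on $g$. The pair $(f,g)=(g^*,g)$ satisfies (5), since both sides have the same term of degree $2n$ and agree at the $2n$ points $\pm\nu_a$. If $f$ also has distinct positive roots, then (5) gives $f^*=g$.

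Take $\nu_1=\delta$ and $\nu_a=n+a$ for $a\ge2$, put $f=g^*$, and let $\delta\downarrow0$. The values $f(\nu_a)$ with $a\geq2$ stay bounded, while $\delta f(\nu_1)$ has a finite nonzero limit. Lagrange interpolation of $f-g$ shows that $\delta f$ converges coefficientwise to a nonzero multiple of $\prod_{a\ge2}(x-\nu_a)$.

By sign changes, $f$ has real roots $\mu_a\to n+a$ for $a\ge2$. Its last root $\mu_1$ is then real. Evaluating (5) at zero gives $\prod_a\mu_a\nu_a=(n!)^2$, so $\mu_1\to+\infty$. Fix $\delta\in(0,1)$ so small that the $\mu_a$ are distinct and exceed $n$.

For $\epsilon\ne\epsilon'$, the polynomial $h_\epsilon(x)h_{\epsilon'}(y)-h_{\epsilon'}(x)h_\epsilon(y)$ is nonzero. An arbitrarily small perturbation of $\mu$ therefore makes the required ratios distinct. After this perturbation, replace $g$ by $f^*$, which restores (5). By continuity, the roots of $g$ remain distinct, positive and outside $[n]$. Finally, $g(\mu_a)=2P(\mu_a)/f(-\mu_a)\ne0$, so no $\mu_a$ equals any $\nu_b$. ∎

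*Proof of Theorem 3.2.* Index the domains by $\epsilon$, take any $A$ of full column rank, and set

$$G_{ab}=\frac1{\mu_a+\mu_b},\quad d_a^\epsilon=h_\epsilon(\mu_a),\qquad \hat G_{ab}=\frac1{\nu_a+\nu_b},\quad\hat d_a^\epsilon=h_\epsilon(\nu_a).$$

The matrix $G$ is the Gram matrix of the linearly independent functions $e^{-\mu_at}$ on $(0,\infty)$, so it is positive definite. The same argument applies to $\hat G$. By Lemma B.4, all $d_a^\epsilon$ are positive, all $\hat d_a^\epsilon$ are nonzero, and part 1 holds.

For part 3, consider

$$B_\epsilon(x,y)=\frac{h_\epsilon(x)h_\epsilon(y)-\frac12\big[f(x)g(y)+g(x)f(y)\big]}{x+y}.$$

By (5), the numerator vanishes on $y=-x$. So $B_\epsilon$ is a polynomial of degree at most $n-1$ in each variable. The bracket vanishes at $(\mu_a,\mu_b)$ and at $(\nu_p,\nu_q)$, which gives

$$B_\epsilon(\mu_a,\mu_b)=(D^\epsilon GD^\epsilon)_{ab},\qquad B_\epsilon(\nu_p,\nu_q)=(\hat D^\epsilon\hat G\hat D^\epsilon)_{pq}.$$

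Let $L_1,\dots,L_n$ be the Lagrange basis for the nodes $\mu$, and put $W_{pa}=L_a(\nu_p)$. Interpolating $B_\epsilon$ in both variables gives (2). Since all $2n$ nodes are distinct, $W$ is invertible and has no zero entry.

For part 2, write

$$h_\epsilon(x)h_\epsilon(y)=\prod_{j=1}^n\big(xy+j^2-\epsilon_jj(x+y)\big).$$

Multiply by $\prod_{j\in J}\epsilon_j$ and average over $\epsilon$. This shows that the span of these polynomials contains $(x+y)^{|J|}\prod_{j\notin J}(xy+j^2)$ for every $J\subseteq[n]$.

For $1\le k\le n$, the products of $n-k$ distinct factors $z+j^2$ span all polynomials in $z$ of degree at most $n-k$. Indeed, those drawn from the first $n-k+1$ factors form a rescaled Lagrange basis. So the span contains $(x+y)^k(xy)^l$ whenever $k\ge1$ and $k+l\le n$. It therefore contains $(x+y)S(x,y)$ for every symmetric polynomial $S$ of degree at most $n-1$ in each variable.

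Evaluate at $(\mu_a,\mu_b)$ and divide by $\mu_a+\mu_b$. The span of the matrices $D^\epsilon GD^\epsilon$ then contains $(S(\mu_a,\mu_b))_{a,b}$, which by interpolation is an arbitrary symmetric matrix. ∎

### B.4 Proofs of Theorem 3.3 and Corollary 3.4

We first show that a fixed transition matrix leaves only finitely many possible ratios between the components it mixes. The argument uses complex scalings, with transposes taken without conjugation.

**Lemma B.5.** *Let $G,\hat G$ be real positive definite, and let $W$ be real and invertible. Let $\mathcal Y$ be the set of $x\in(\mathbb C\setminus\{0\})^n$ such that*

$$W\operatorname{diag}(x)G\operatorname{diag}(x)W^\top=\operatorname{diag}(\hat x)\hat G\operatorname{diag}(\hat x) \tag{6}$$

*for some $\hat x\in\mathbb C^n$. If $W_{pa}W_{pb}\ne0$, then $x_a/x_b$ takes finitely many values on $\mathcal Y$.*

*Proof.* Permuting the rows of $W$, and the rows and columns of $\hat G$ accordingly, does not change $\mathcal Y$. Since $\det W\ne0$, we may thus assume that all diagonal entries of $W$ are nonzero. It suffices to show that $x_a/x_p$ takes finitely many values whenever $W_{pa}\ne0$. By F1 the set of these values is finite or cofinite in $\mathbb C$, so we only need to show that it is bounded.

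Suppose $|x_a/x_p|\to\infty$ along a sequence in $\mathcal Y$. Pass to a subsequence on which every $|x_i/x_a|$ converges in $[0,\infty]$. Let $I$ be the set of indices with nonzero limit, and let $k=|I|$. Then $a\in I$ and $p\notin I$. Writing $x_J=\prod_{j\in J}x_j$, we have $x_J/x_I\to0$ for every $k$-set $J\neq I$.

For $k$-sets $J,K$, let $M_{JK}$ be the corresponding minor of (6). The Cauchy–Binet formula gives

$$M_{JK}=\sum_{|L|=|L'|=k}x_Lx_{L'}\det W_{JL}\,\det G_{LL'}\,\det W_{KL'}.$$

Consequently,

$$M_{JK}/x_I^2\;\longrightarrow\;\det G_{II}\,\det W_{JI}\,\det W_{KI}. \tag{7}$$

The right side of (6) gives $M_{JK}=\hat x_J\hat x_K\det\hat G_{JK}$, and so

$$M_{JK}^2=\rho_{JK}M_{JJ}M_{KK},\qquad\rho_{JK}=\frac{(\det\hat G_{JK})^2}{\det\hat G_{JJ}\,\det\hat G_{KK}}. \tag{8}$$

The symmetric matrix $(\det\hat G_{JK})_{J,K}$ is positive definite, because its eigenvalues are products of $k$ eigenvalues of $\hat G$. Hence $\rho_{JK}<1$ for $J\ne K$. Divide (8) by $x_I^4$ and apply (7). Since $\det G_{II}>0$, we get

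$$\det W_{JI}\,\det W_{KI}=0\qquad\text{for all }J\ne K.$$

The columns of $W$ indexed by $I$ form an $n\times k$ matrix of rank $k$. We have shown that exactly one set of $k$ of its rows is a basis. Any nonzero row outside that set could be exchanged into the basis, so the matrix has exactly $k$ nonzero rows. However, the $k$ rows indexed by $I$ are nonzero because of the diagonal, and row $p\notin I$ is nonzero because $W_{pa}\ne0$. This is a contradiction. ∎

Now fix a model. Let $\mathcal V\subseteq\mathbb C^n$ be the common zero set of all real quartic forms that vanish at every $d^\tau$. It depends only on the true scalings, which lets us treat all equivalent models at once.

**Lemma B.6.** *Let $\mathcal C\subseteq\mathcal V$ be an irreducible algebraic set containing $d^\tau$. If $a$ and $b$ lie in the same cluster, then $x_a/d_a^\tau=x_b/d_b^\tau$ for all $x\in\mathcal C$.*

*Proof.* By transitivity, we may assume that $a$ and $b$ are confusable. Fix an equivalent model that witnesses this, and let $Q(x)$ be the left side of (6). By (2), the quartic forms

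$$\hat G_{pp}\hat G_{qq}Q_{pq}^2-\hat G_{pq}^2Q_{pp}Q_{qq}$$

vanish at the scalings of every domain. Hence they vanish on $\mathcal V$.

Since $Q_{pp}(d^\tau)\neq0$, there are continuous functions $\hat x_p$ on a complex neighborhood of $d^\tau$ with $\hat G_{pp}\hat x_p^2=Q_{pp}$ and $\hat x_p(d^\tau)=\hat d_p^\tau$. At points of $\mathcal V$ in this neighborhood,

$$(Q_{pq}-\hat G_{pq}\hat x_p\hat x_q)(Q_{pq}+\hat G_{pq}\hat x_p\hat x_q)=0.$$

If $\hat G_{pq}=0$, the two factors coincide. Otherwise the second factor is nonzero at $d^\tau$, and therefore nearby. In both cases the first factor vanishes on $\mathcal V$ near $d^\tau$. Thus a neighborhood of $d^\tau$ in $\mathcal V$ lies in $\mathcal Y$.

By Lemma B.5, the continuous function $x_a/x_b$ takes finitely many values on this neighborhood, so it is constant on a smaller one. Fact F3, applied to $d_b^\tau x_a-d_a^\tau x_b$ on $\mathcal C$, gives the claim. ∎

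*Proof of Theorem 3.3.* Multiplying $D^\tau$ and $\hat D^\tau$ by the same nonzero scalar preserves (2) and all ratios. We may therefore assume that $d_1^\tau=1$ for all $\tau$.

The set $\mathcal V\cap\{x_1=1\}$ is defined by polynomials of degree at most four in $n-1$ variables. By F4 it has at most $4^{n-1}$ irreducible components, and every $d^\tau$ lies on one of them. By Lemma B.6, two domains on the same irreducible component have the same ratio $d_a^\tau/d_b^\tau$. ∎

*Proof of Corollary 3.4.* A nonconstant continuous real function on a connected space takes infinitely many values, so sufficiency follows from Theorem 3.3.

Conversely, suppose $d_b^\tau/d_a^\tau=r$ for all $\tau$. With $e_a,e_b$ the standard basis vectors, put $W=I+e_ae_b^\top$ and $W'=I+re_ae_b^\top$. Then $WD^\tau=D^\tau W'$. So (2) holds with $\hat D^\tau=D^\tau$ and $\hat G=W'GW'^\top$, and $a$ is confusable with $b$. ∎

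### B.5 Proof of Theorem 3.5

*The bound.* The quartic forms vanishing at all $d^\tau$ correspond to the kernel of $\Phi$, which has dimension $c$. Thus $\mathcal V$ is defined by $c$ equations. By F2, an irreducible component of $\mathcal V$ through $d^1$ has dimension at least $n-c$.

By Lemma B.6, this irreducible component lies in the linear space on which $x_a/d_a^1$ is constant within each cluster. The dimension of that space is the number $\kappa$ of clusters, so $\kappa\ge n-c$. If $u$ clusters are singletons, then $n\ge u+2(\kappa-u)$. Hence $u\ge2\kappa-n\ge n-2c$.

*Sharpness.* Apply Theorem 3.2 with two components. It gives $2\times2$ matrices $G_0,\hat G_0,W_0$ and four domains with distinct positive ratios $r_1,\dots,r_4$. Let $G,\hat G,W$ be block diagonal, each consisting of $c$ copies of the corresponding $2\times2$ matrix followed by $I_{n-2c}$. Define

$$\mathcal S=\big\{x\in\mathbb R_{>0}^n:\ x_{2i-1}/x_{2i}\in\{r_1,\dots,r_4\}\text{ for all }i\in[c]\big\}.$$

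Equation (2) is homogeneous in the scalings of each block. So for any domains chosen from $\mathcal S$, it holds with suitable real invertible $\hat D^\tau$. Since $W_0$ has no zero entry, none of the first $2c$ components is then identifiable.

The quartic forms

$$\varphi_i=\prod_{j=1}^4(x_{2i-1}-r_jx_{2i}),\qquad i\in[c],$$

are linearly independent and vanish on $\mathcal S$. We claim that they span all quartic forms vanishing on $\mathcal S$. Given such a form, subtract a linear combination of the $\varphi_i$ to remove the monomials $x_{2i-1}^4$ for $i\in[c]$. The remainder has degree at most three in each of $x_1,x_3,\dots,x_{2c-1}$. For any fixed positive values of the other variables, it vanishes on a $4\times\dots\times4$ grid. It is therefore zero, which proves the claim.

It follows that the vectors of quartic monomials of points in $\mathcal S$ span a space of dimension $m-c$. Choose as domains $m-c$ points whose vectors form a basis. Then $T=\operatorname{rank}\Phi=m-c$. The first $2c$ components are not identifiable, and by the bound above the other $n-2c$ are. ∎
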